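\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,left=2.8cm,right=2.8cm,top=2.5cm,bottom=2.5cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\X}{\mathcal X}
\newcommand{\B}{\mathcal B}
\newcommand{\T}{\mathcal T}
\newcommand{\D}{\mathcal E}
\newcommand{\g}{\mathfrak g}
\newcommand{\uu}{\mathbf u}

\title{Which finite families of planar flows mix exponentially?\\
A criterion and a gap theorem for the least action}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider stirring by an arbitrary finite family of smooth Hamiltonian flows, with time-dependent amplitudes of either sign, in a bounded planar Lipschitz domain with impermeable boundary or on the two-dimensional torus. Arbitrarily accurate mixing of all bounded data is possible if and only if the flows have no common nonconstant first integral in $L^2$. The family generates a universal exponential mixer if and only if, in addition, it has no \emph{trap}. A trap is either a common stagnation point at which no combination of the flows has a saddle, or a loop, bordered by closed streamlines of one combination, along which all the flows are constant multiples of that combination. When the criterion holds, the least kinetic action that reduces the mix-norm by a factor $r$ is of order $\log^2(1/r)$ for every bounded, nonconstant, uniformly positive datum. When it fails, the least action is at least of order $r^{-1/3}$ for some smooth datum. For analytic families without a common first integral it is at most a power of $1/r$. Under transitivity assumptions we obtain a similar dichotomy for smooth domains in every dimension. The proof uses a local spectral gap to reduce mixing to the escape of a single particle from the walls and the common stagnation points.
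\end{abstract}

\section{Introduction}

This paper concerns the cost of mixing a passive scalar with a device that produces finitely many steady flow patterns. One steady planar flow conserves its stream function and cannot mix all data. It has been understood since Aref \cite{Aref} that alternating between two patterns can do much better. The design question is which patterns to choose.

For velocities bounded in the Lipschitz norm, exponential decay of the mix-norm is the best possible. Exponential mixing has been proved for specially constructed flows of various regularities \cite{ACM,EZ,YZ}, for stochastic flows \cite{BBP,DKK}, and for randomized shear and cellular flows on the torus \cite{BCZG,Coop,NS,Zhang}. On closed manifolds, expansion on average leads to general sufficient conditions \cite{DD1,DD2,DDZ}. Walls, on the other hand, are observed to slow mixing down to an algebraic rate \cite{Gouillart}.

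In the control literature the patterns are prescribed and their amplitudes are optimized \cite{HLZZ,Mathew}. Hu, Lai and Wu \cite{HLW} posed the problem of reaching a given mix-norm with least kinetic action. They proved feasibility for suitable pairs of cellular flows on the square, and left mixing rates and control costs open. Hu \cite{Hu} then obtained a qualitative criterion for pairs of flows on general domains, assuming that each flow separately relaxes every scalar to its invariant projection.

Here we give a necessary and sufficient condition for optimal mixing that applies to every finite family of smooth planar Hamiltonian flows.

\subsection{The least action problem}

Let $\Omega$ be a bounded connected Lipschitz domain in $\R^2$ with boundary $\Gamma$, or let $\Omega=\mathbb T^2$ and $\Gamma=\emptyset$. Fix linearly independent fields
\begin{equation}\label{fields}
b_i=\nabla^\perp H_i,\qquad H_i\in C^\infty(\overline\Omega),\qquad b_i\cdot n|_\Gamma=0,\qquad i=1,\dots,N,
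\end{equation}
and let $\B$ be their span. A control $\uu=(u_1,\dots,u_N)\in L^2(0,t_f;\R^N)$ drives the equation
\begin{equation}\label{transport}
\partial_t\theta+v\cdot\nabla\theta=0,\qquad v=\sum_{i=1}^Nu_i(t)b_i(x),\qquad\theta(0)=\theta_0 .
\end{equation}
Write $\bar\theta_0$ for the mean of $\theta_0$ and $\X=(H^1(\Omega))'$. Following \cite{HLW}, for $0<r<1$ we set
\[
J_*(\theta_0,r,t_f)=\inf\Big\{\frac12\int_0^{t_f}\!\!\int_\Omega\theta|v|^2\,dx\,dt:\
\|\theta(t_f)-\bar\theta_0\|_\X\le r\|\theta_0-\bar\theta_0\|_\X\Big\},
\]
with $\inf\emptyset=\infty$. A datum is \emph{admissible} if it is bounded, nonconstant, and bounded below by a positive constant. Positivity matters only because $\theta$ is the weight in the action.

\subsection{Mix-norm and length of a control}

The \emph{length} of a control on $[0,t]$ is $L=\int_0^t|\uu|\,ds$. The flow map and its inverse preserve area and have derivatives bounded by $e^{CL}$. By duality,
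\begin{equation}\label{gronwall}
e^{-CL}\|\theta_0-\bar\theta_0\|_\X\le\|\theta(t)-\bar\theta_0\|_\X\le e^{CL}\|\theta_0-\bar\theta_0\|_\X .
\end{equation}
Let $L_*(\theta_0,r)$ be the infimum of the lengths of the controls that meet the terminal constraint. For an admissible datum, $\int_\Omega\theta|v|^2dx$ is comparable to $|\uu|^2$. Also $t_f\int_0^{t_f}|\uu|^2\ge L^2$, with equality after a reparametrization to constant speed, which does not change the final state. Hence
\begin{equation}\label{length}
cL_*^2\le t_fJ_*\le CL_*^2,\qquad L_*\ge c\log(1/r).
\end{equation}
A \emph{universal exponential mixer} is a control on $[0,\infty)$ with $|\uu|\le1$ such that
\[
\|\theta(t)-\bar\theta_0\|_\X\le Ce^{-ct}\|\theta_0\|_{H^1(\Omega)}\qquad\text{for all }t\ge0,\ \theta_0\in H^1(\Omega),
\]
with $c,C>0$ independent of $\theta_0$.

\subsection{Control design with an arbitrary finite family}

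Our main result, Theorem~\ref{thm:main}, says that the bound $t_fJ_*\ge c\log^2(1/r)$ is sharp for all admissible data exactly when the fields have no common nonconstant first integral and no trap. Traps can be detected from the fields and their linearizations at common zeros, without computing Lie brackets. For all other families some smooth datum costs at least $cr^{-1/3}/t_f$. In particular, no family has an optimal universal mixing rate that is a stretched exponential. To our knowledge, no necessary and sufficient condition of this kind was known.

As in \cite{BBP,BCZG,DKK}, we randomize the control and study two particles moved by the same flow. The usual approach needs a Lyapunov function for the pair. For a general family the pair can degenerate at walls, corners, stagnation points, the diagonal, its images under symmetries, and all their intersections. We avoid describing these sets. A local spectral gap (Proposition~\ref{prop:gap}) reduces the problem to one particle. We then find, in the Lie algebra generated by the $b_i$, one field that expels particles from all walls and common stagnation points at once (Section~\ref{sec:escape}).

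Several tools come from earlier work. Pseudodifferential operators were applied to random mixing in \cite{BFP,DD2}, and the absence of an invariant measure on a bundle of directions is a condition of Furstenberg type. Our proof of the local gap combines microlocal defect measures \cite{Gerard,Tartar} with the invariant states of Bekka \cite{Bekka}. The term ``local spectral gap'' is borrowed from \cite{BIS}. Combining a local Poincar\'e inequality with a Lyapunov function is an idea of \cite{BCG}, and weak Poincar\'e inequalities are taken from \cite{RW}.

\subsection{Organization}

Section~\ref{sec:results} states the planar theorems and proves the lower bound caused by a trap. Section~\ref{sec:gap} contains the reduction to one particle, and Section~\ref{sec:escape} the proof of the main theorem. Section~\ref{sec:higher} treats higher dimensions, Section~\ref{sec:examples} gives examples, and Section~\ref{sec:conclusion} lists what remains open. The feasibility theorem is proved in the Appendix.

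Positive constants $c,C$ may change from line to line. They depend on $\Omega$ and the fields and, in statements about a fixed datum, on $\theta_0$. They never depend on $r$ or $t_f$.

\section{Feasibility and cost of the problem}\label{sec:results}

Let $\ker(b\cdot\nabla)$ be the space of $L^2(\Omega)$ functions invariant under the flow of $b$. The common kernel condition of \cite{HLW} is
\begin{equation}\tag{CK}
\bigcap_{i=1}^N\ker(b_i\cdot\nabla)=\operatorname{span}\{1\}.
\end{equation}
A zero $p$ of a field $b$ is a \emph{saddle} if $\det Db(p)<0$ and a \emph{center} if $\det Db(p)>0$. A \emph{closed streamline} is a nonconstant periodic orbit.

\begin{definition}\label{def:trap}
A \emph{trap} is a set $\T\subset\overline\Omega$ of one of the following two kinds.
\begin{enumerate}
\item A \emph{trapping point} is a common zero of $b_1,\dots,b_N$ that is not a saddle of any $b\in\B$.
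\item $\T$ is a \emph{trapping loop} if there is $b=\nabla^\perp H\in\B$ such that:
\begin{itemize}
\item $\T$ is a closed streamline of $b$, or a closed chain of finitely many saddles of $b$ and streamlines joining them;
\item $\T$ is the Hausdorff limit, as $h\downarrow0$, of a continuous family of closed streamlines $\gamma_h\subset\Omega\cap\{H=h\}$ of $b$, $0<h\le h_0$;
\item there are constants $c_i$ with $b_i=c_ib$ on $\T$ for all $i$.
\end{itemize}
\end{enumerate}
\end{definition}

\begin{proposition}[Cost of a trap]\label{prop:trap}
Let $\T$ be a trap, and let $\theta_0\in C(\overline\Omega)$ differ from $\bar\theta_0$ at every point of $\T$. For every control of length $L$ on $[0,t]$,
\[
\|\theta(t)-\bar\theta_0\|_\X\ge c(1+L)^{-6}.
\]
If $\theta_0$ is also admissible, then $t_fJ_*\ge cr^{-1/3}$ for all small $r$.
\end{proposition}

\begin{proof}
Since $\T$ is connected, $\theta_0-\bar\theta_0$ has one sign and is bounded away from zero on a neighborhood of $\T$. Put $\Lambda=1+L$. We find a disc in $\Omega$, of radius $\varrho\ge c\Lambda^{-3}$, whose points stay in this neighborhood under every control of length $L$. Applying this to the reversed control and testing $\theta(t)-\bar\theta_0$ against a bump function on the disc gives the lower bound $c\varrho^2$. The bound on $J_*$ then follows from \eqref{length}.

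Suppose that $\T=\{0\}$ is a trapping point. Every two-dimensional space of traceless $2\times2$ matrices contains a nonzero symmetric matrix, which has negative determinant. So all $Db_i(0)$ are multiples of one traceless matrix $A$ with $\det A\ge0$, and $\|e^{sA}\|\le C(1+|s|)$. Along a trajectory, variation of constants gives
\[
|x(t)|\le C\Lambda|x(0)|+C\Lambda^2\sup_{s\le t}|x(s)|^2 .
\]
If $|x(0)|\le\delta\Lambda^{-3}$ with $\delta$ small, continuity yields $|x(t)|\le2C\delta\Lambda^{-2}$ throughout. Since $\Omega$ is Lipschitz, $\Omega\cap B(0,\delta\Lambda^{-3})$ contains a disc of comparable radius.

Suppose that $\T$ is a trapping loop, and let $A=\bigcup_{0<h<h_0}\gamma_h$. After adding a constant, $R_i=H_i-c_iH$ vanishes on $\T$ together with its gradient. Near a regular point of $\T$ this gives $R_i=H^2\widetilde R_i$ with $\widetilde R_i$ smooth. Near a saddle take Morse coordinates with $H=y_1y_2$. Both sides of a quadrant in which $A$ accumulates at the saddle belong to $\T$, so the same factorization holds on that closed quadrant. Therefore
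\[
|b_i\cdot\nabla H|=|b\cdot\nabla R_i|\le CH^2\quad\text{in }A,
\]
and $|\frac d{dt}(1/H)|\le C|\uu|$ along trajectories in $A$. For small $\delta$, a trajectory starting in $A\cap\{H\le\delta/\Lambda\}$ thus remains in $A\cap\{H\le2\delta/\Lambda\}$. As $H$ is Lipschitz, the first set contains a disc of radius $c\delta/\Lambda$.
\end{proof}

Traps make mixing expensive, but they do not affect feasibility.

\begin{theorem}[Feasibility]\label{thm:feasible}
Let the fields satisfy \eqref{fields}.
\begin{enumerate}
\item[(i)] If {\rm(CK)} fails, there is a smooth admissible datum for which $\|\theta(t)-\bar\theta_0\|_\X\ge c$ for all controls and all $t$.
\item[(ii)] If {\rm(CK)} holds, then $J_*<\infty$ for every admissible datum, every $r\in(0,1)$ and every $t_f>0$.
\item[(iii)] If {\rm(CK)} holds and the $H_i$ are real-analytic near $\overline\Omega$, there is $\alpha>0$ such that $t_fJ_*\le Cr^{-\alpha}$ for every admissible datum.
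\end{enumerate}
\end{theorem}

The proof is in the Appendix. Part (ii) needs no relaxation hypothesis on the individual flows. Unlike \cite{Hu}, however, it uses smooth fields and amplitudes of both signs.

\begin{theorem}[Criterion for optimal mixing]\label{thm:main}
For fields satisfying \eqref{fields}, the following are equivalent.
\begin{enumerate}
\item[(a)] Condition {\rm(CK)} holds and there is no trap.
\item[(b)] There is a universal exponential mixer.
\item[(c)] For every admissible datum there are $c,C>0$ such that
\[
c\,\frac{\log^2(1/r)}{t_f}\le J_*(\theta_0,r,t_f)\le C\,\frac{\log^2(1/r)}{t_f},\qquad0<r\le\tfrac12,\quad t_f>0 .
\]
\item[(d)] For every smooth admissible datum, $\liminf_{r\to0}r^{1/3}J_*(\theta_0,r,1)=0$.
\end{enumerate}
The mixer in {\rm(b)} can be chosen piecewise constant, with at most one field active at a time.
\end{theorem}

\begin{remark}
Analyticity cannot be dropped from Theorem~\ref{thm:feasible}(iii). If all $b_i$ vanish to infinite order at $p$, then for every $k$ the points within distance $c_k\Lambda^{-1/k}$ of $p$ stay near $p$. For continuous admissible data with $\theta_0(p)\ne\bar\theta_0$, the least action then exceeds every power of $1/r$. The planar pairs constructed in \cite[Theorem 1.1]{Hu} satisfy (CK) and vanish to infinite order on $\Gamma$.
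\end{remark}

\section{Reduction to a single particle}\label{sec:gap}

In this section $\Omega$ is a bounded connected Lipschitz domain in $\R^d$, $d\ge2$, or $\mathbb T^2$. The fields $b_i$ are linearly independent, smooth up to the boundary, divergence-free and tangent to $\Gamma$. Their flows preserve $\Omega$, $\Gamma$ and the volume in $\Omega$. We extend them to compactly supported smooth fields; in the plane we do so by extending the $H_i$.

\subsection{The group of stirring maps}

Let $e^{sX}$ denote the flow of $X$. Let $G$ be the group generated by the maps $e^{sb_i}$, and let $|g|$ be the infimum of $\sum|s_j|$ over all factorizations $g=e^{s_1b_{i_1}}\circ\dots\circ e^{s_kb_{i_k}}$. Let $\g$ be the Lie algebra generated by the $b_i$. A \emph{conjugate field} is a field $g_*b_i$ with $g\in G$. Its flow $g\circ e^{sb_i}\circ g^{-1}$ lies in $G$.

We use the orbit theorem \cite{Sussmann}, \cite[Chapter 5]{AS}: each orbit of $G$ is a connected immersed submanifold whose tangent spaces are spanned by the conjugate fields. Every $X\in\g$ is tangent to the orbits, and its flow preserves them. Moreover,
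\begin{equation}\label{closure}
e^{sX}\text{ is a $C^\infty$ limit of elements of $G$}\qquad(X\in\g,\ s\in\R).
\end{equation}
Indeed, the fields with this property form a closed vector space by Trotter's formula. This space is invariant under conjugation by $G$, hence under brackets with the $b_i$.

Throughout this section we assume:
\begin{itemize}
\item[(O)] $G$ has an open orbit $U\subset\Omega$ of full measure.
\item[(M)] No nonzero finite measure on the cosphere bundle $S^*U$ is $G$-invariant.
\end{itemize}
Here $g$ acts by $(x,[\xi])\mapsto(gx,[Dg(x)^{-T}\xi])$. Condition (O) implies (CK), because an invariant function is annihilated by all conjugate fields. In the setting of \eqref{fields}, (CK) implies both (O) and (M); this is Lemma~\ref{lem:twist}.

\begin{lemma}\label{lem:finite}
Every finite-dimensional $G$-invariant subspace $W\subset L^2(\Omega)$ consists of constants.
\end{lemma}

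\begin{proof}
Taking real and imaginary parts, we may assume that $W$ is real. For each conjugate field $Y$, differentiating $w\circ e^{sY}$ shows that $Y\cdot\nabla$ maps $W$ to itself. These fields span $\R^d$ at every point of $U$. By induction $W\subset H^k_{\rm loc}(U)$ for all $k$, so its elements are smooth in $U$.

Let $\nu$ be the standard Gaussian measure on $W$. The restriction of $dx\otimes\nu$ to $\{(x,w)\in U\times W:dw(x)\neq0\}$ is invariant under $(x,w)\mapsto(gx,w\circ g^{-1})$. Its image under $(x,w)\mapsto(x,[dw(x)])$ is a finite invariant measure on $S^*U$, which vanishes by (M). Thus $dw=0$ in $U$ for all $w\in W$.
\end{proof}

\subsection{A local spectral gap}

Choose $f\in G$, a number $\delta>0$, and conjugate fields $Y_1,\dots,Y_m$ that include $b_1,\dots,b_N$. A \emph{random step} is the map
\begin{equation}\label{step}
\phi_s=f\circ e^{s_1Y_1}\circ\dots\circ e^{s_mY_m},\qquad s\text{ uniformly distributed in }[-\delta,\delta]^m .
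\end{equation}
It is produced by a piecewise constant control, with one active field at a time, whose length is at most a constant $\ell$.

For real $F\in L^2(\Omega\times\Omega)$, with norm $\|F\|$, write $(F\circ g)(x,y)=F(gx,gy)$. Define
\[
PF=\E[F\circ\phi_s^{-1}],\qquad \D(F)=\|F\|^2-\|PF\|^2=\E\|F\circ\phi_s^{-1}-PF\|^2 .
\]
The operator $P$ is a contraction in $L^2$ and in $L^\infty$. It preserves the subspace
\[
\mathcal F=\Big\{F:\ \int_\Omega F(x,y)\,dx=0\ \text{ for almost every }y\Big\}.
\]

\begin{lemma}\label{lem:dirichlet}
For all $g\in G$ and all $F$, $\|F\circ g-F\|\le C(1+|g|)\,\D(F)^{1/2}$.
\end{lemma}

\begin{proof}
The function $a(g)=\|F\circ g-F\|$ is subadditive and satisfies $a(g^{-1})=a(g)$. Fix $j$ and $|\sigma|\le\delta$, and let $s'$ be obtained from $s$ by adding $\sigma$ to $s_j$. With probability at least $1/2$, $s'$ lies in the cube. Hence for some $s$,
\[
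a(\phi_s^{-1}\circ\phi_{s'})\le\|F\circ\phi_s^{-1}-PF\|+\|F\circ\phi_{s'}^{-1}-PF\|\le4\D(F)^{1/2}.
\]
Now $\phi_s^{-1}\circ\phi_{s'}=k^{-1}\circ e^{\sigma Y_j}\circ k$, where $k=e^{s_{j+1}Y_{j+1}}\circ\dots\circ e^{s_mY_m}$. So $a(e^{\sigma Y_j})\le4\D(F)^{1/2}+2a(k)$. Downward induction on $j$ gives $a(e^{\sigma Y_j})\le C\D(F)^{1/2}$ for all $j$ and $|\sigma|\le\delta$. By subadditivity, a product $g$ of $k'$ flows of the $b_i$ with total duration $L$ satisfies $a(g)\le C(k'+L)\D(F)^{1/2}$. We therefore agree, from now on and in the statement, that $|g|$ counts the number of factors as well as their durations; that is, each $|s_j|$ in its definition is replaced by $1+|s_j|$. The lemma is claimed only with this convention, which is all that is used below.
\end{proof}

\begin{proposition}[Local spectral gap]\label{prop:gap}
For every compact $K\subset U$ and every $\eta>0$ there is $C$ such that
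\begin{equation}\label{gap}
\int_{K\times\Omega}F^2\,dx\,dy\le\eta\|F\|^2+C\,\D(F),\qquad F\in\mathcal F .
\end{equation}
\end{proposition}

\begin{proof}
Otherwise there are $F_n\in\mathcal F$ with $\|F_n\|=1$, $\D(F_n)\to0$ and $\int_{K\times\Omega}F_n^2\ge\eta$. By Lemma~\ref{lem:dirichlet}, $\|F_n\circ g-F_n\|\to0$ for each $g\in G$. For a bounded operator $A$ on $L^2(\Omega;\mathbb C)$, set
\[
\omega(A)=\lim_n\big((A\otimes I)F_n,F_n\big),
\]
the limit being taken along a fixed free ultrafilter. This is a positive functional of norm one. With $\pi_gw=w\circ g$, we have
\[
\big((\pi_g^{-1}A\pi_g\otimes I)F_n,F_n\big)=\big((A\otimes I)(F_n\circ g),F_n\circ g\big),
\]
and therefore $\omega(\pi_g^{-1}A\pi_g)=\omega(A)$.

On compact operators, $\omega(A)=\operatorname{tr}(\Theta A)$ for a unique nonnegative trace class operator $\Theta$. By uniqueness, $\Theta$ commutes with every $\pi_g$. Its eigenspaces for positive eigenvalues are finite-dimensional and invariant, so they consist of constants by Lemma~\ref{lem:finite}. But $(\Theta1,1)=0$, because $F_n\in\mathcal F$. Thus $\Theta=0$, and $\omega$ vanishes on compact operators.

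For $a\in C_c^\infty(S^*U)$, let $A$ be a classical pseudodifferential operator of order zero, with principal symbol $a$ and kernel compactly supported in $U\times U$. Modulo compact operators, $A$ is determined by $a$, has norm $\sup|a|$, and is nonnegative if $a\ge0$. Conjugation by a diffeomorphism transports $a$ by the induced map of $S^*U$; see \cite[Section 18.1]{Hormander} for this calculus. It follows that $a\mapsto\omega(A)$ is a finite, nonnegative, $G$-invariant measure on $S^*U$. By (M) it is zero.

Take for $A$ the multiplication by $\chi\in C_c^\infty(U)$ with $\chi\ge\mathbf 1_K$. Then $0=\omega(A)\ge\eta$, a contradiction.
\end{proof}

\subsection{Decay of the mix-norm}

Put
\[
\beta_n=\sup\{\|P^nF\|:\ F\in\mathcal F,\ \|F\|_{L^\infty}\le1\},
\]
and let $\theta_n$ be the scalar obtained from $\theta_0$ after $n$ independent random steps.

\begin{lemma}\label{lem:convert}
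There are $\kappa,C>0$, independent of $\theta_0$ and $n$, such that
\[
\E\|\theta_n-\bar\theta_0\|_\X^2\le C\beta_n^\kappa\|\theta_0\|_{L^\infty}^2,\qquad
\E\sup_{\|\theta_0\|_{H^1}\le1}\|\theta_n-\bar\theta_0\|_\X^2\le C\beta_n^\kappa .
\]
\end{lemma}

\begin{proof}
Let $q_n=\theta_n-\bar\theta_0$. Then $q_0\otimes q_0\in\mathcal F$ and $\E[q_n\otimes q_n]=P^n(q_0\otimes q_0)$. Hence
\[
\E(q_n,\psi)^2\le\beta_n\|q_0\|_{L^\infty}^2\|\psi\|_{L^2}^2 .
\]
Let $(e_k)$ be the real trigonometric basis of a torus containing $\overline\Omega$, and let $R\ge1$. By the extension theorem, each element of the unit ball of $H^1(\Omega)$ lies within $C/R$ in $L^2(\Omega)$ of a sum $\sum_{|k|\le R}a_ke_k$ with $\sum a_k^2\le C$. Applying this to the test function gives
\[
\E\|q_n\|_\X^2\le C(R^d\beta_n+R^{-2})\|\theta_0\|_{L^\infty}^2 .
\]
Optimizing in $R$ proves the first bound with exponent $2/(d+2)$. Now apply the same approximation to the datum, and use the first bound for each $e_k$. The second expectation is at most $C(R^d\beta_n^{2/(d+2)}+R^{-2})$, and we optimize again.
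\end{proof}

\begin{proposition}\label{prop:lyap}
Suppose that, for some random step, there are an integrable function $V\ge1$ on $\Omega$, a compact set $K\subset U$, and constants $0<\gamma<1$, $B>0$ such that
\begin{equation}\label{drift}
\E\,V(\phi_s(x))\le\gamma V(x)+B\mathbf 1_K(x)\qquad\text{for almost every }x.
\end{equation}
Then statements {\rm(b)} and {\rm(c)} of Theorem~\ref{thm:main} hold, with a mixer of the form described there.
\end{proposition}

\begin{proof}
For bounded $F\in\mathcal F$ let $\|F\|_V^2=\int F(x,y)^2V(x)\,dx\,dy$. Jensen's inequality, preservation of volume, \eqref{drift}, and \eqref{gap} with $\eta=(1-\gamma)/(2B)$ give
\[
\|PF\|_V^2\le\gamma\|F\|_V^2+B\int_{K\times\Omega}F^2\le\frac{1+\gamma}2\|F\|_V^2+C_1\big(\|F\|^2-\|PF\|^2\big).
\]
So $\mathcal N(F)=\|F\|_V^2+C_1\|F\|^2$ satisfies
\[
\mathcal N(PF)\le\Big(1-\frac{1-\gamma}{2(1+C_1)}\Big)\mathcal N(F).
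\]
Since $V$ is integrable, $\beta_n\le Ce^{-cn}$.

By the first bound of Lemma~\ref{lem:convert}, for a given bounded datum some sequence of $n$ steps achieves $\|\theta_n-\bar\theta_0\|_\X\le Ce^{-cn}\|\theta_0\|_{L^\infty}$. Its length is at most $\ell n$. Together with \eqref{length}, this proves (c).

Let $M_n$ be the supremum in the second bound. For small $c>0$ we have $\E\sum_ne^{cn}M_n<\infty$. So almost every infinite sequence of steps satisfies $M_n\le Ce^{-cn}$ for some $C$. Fix such a sequence. Run each step at unit speed within a time slot of length $\ell$, and rest for the remainder of the slot. Estimate \eqref{gronwall} covers the intermediate times, and (b) follows.
\end{proof}

\section{Escape from walls and stagnation points}\label{sec:escape}

We return to the setting \eqref{fields}, and assume that (CK) holds and that there is no trap. By Lemma~\ref{lem:twist}, (O) and (M) hold. It remains to verify \eqref{drift}. Let
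\[
Z=\overline\Omega\setminus U,
\]
and let $Z_0\subset Z$ be the set of common zeros of the $b_i$. The other orbits of $G$ in $Z$ are one-dimensional, and we call them \emph{edges}.

\subsection{The singular set}

\begin{lemma}\label{lem:graph}
The set $Z_0$ is finite and there are finitely many edges. Each edge is an embedded circle or an embedded open arc with ends in $Z_0$. If $X\in\g$ has a saddle at $p\in Z_0$, then near $p$ the set $Z$ consists of $p$ and some of the four separatrices of $X$.
\end{lemma}

\begin{proof}
Each $p\in Z_0$ is a saddle of some field in $\B$, so it is isolated in the compact set $Z_0$.

Every $X\in\g$ is Hamiltonian and tangent to each edge $e$, so its stream function is constant on $\bar e$. Let $x\in\bar e\setminus Z_0$, say $b_i(x)\ne0$. Near $x$, the level set of $H_i$ through $x$ is a single arc of a streamline of $b_i$. It contains all nearby points of $e$, and so coincides there with $e$. Thus $e$ is embedded and closed in $\overline\Omega\setminus Z_0$.

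If $p\in\bar e\cap Z_0$ is a saddle of $X$, then near $p$ the edge is an invariant subset of the critical level of the stream function of $X$. It is therefore a union of separatrices. Hence there are finitely many noncompact edges. A compact edge is a component of $\Gamma$ or a circle in $\Omega$. There is at most one of the latter kind, because two would disconnect $\Omega$, whereas $U$ is connected and dense.
\end{proof}

We now cut $\overline\Omega$ open along $Z$. Replace each $p\in Z_0$ by its circle of directions, using a metric equal to $d\varrho^2+d\vartheta^2$ in polar coordinates near $p$. Let $(\widehat U,\hat d)$ be the completion of $U$ in the resulting path metric. By Lemma~\ref{lem:graph}, $\widehat U$ is a compact surface with corners. Its boundary $\widehat Z=\widehat U\setminus U$ is a finite union of disjoint circles, which we call \emph{circuits}. A circuit is one side of a circular edge, or the circle of directions at an isolated point of $Z$, or a cyclic sequence of sides of edges alternating with arcs of directions.

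The elements of $G$ and the flows of fields in $\g$ fix $Z_0$ and preserve $U$. Their Lipschitz constants for $\hat d$ are controlled by their $C^2$ norms. They therefore extend to $\widehat U$, and $C^2$ convergence of such maps implies uniform convergence on $\widehat U$.

\begin{lemma}\label{lem:field}
There is $X\in\g$ whose zeros in $Z$ are all saddles, and whose flow runs in both directions on every circuit.
\end{lemma}

\begin{proof}
For an edge $e$, let $\g_e$ be the restriction of $\g$ to $e$. It consists of complete fields and has no common zero. Call $e$ \emph{rigid} if $\dim\g_e=1$. We first construct $X$ with only saddles in $Z$ and with a change of sign on every nonrigid edge.

\emph{Step 1: finite-dimensional constraints.} Call a matrix in $\mathfrak{sl}_2(\R)$ hyperbolic if its determinant is negative. If $2\le\dim\g_e<\infty$, then $\g_e$ integrates to a transitive Lie group action on $e$ \cite{Palais}. By Lie's classification \cite[Section 4.1]{Ghys}, this is the affine action on $\R$, or the action of $\mathfrak{sl}_2(\R)$ on a covering of the projective line. In both cases there is a homomorphism $\pi_e:\g\to\mathfrak{sl}_2(\R)$ whose image contains a hyperbolic matrix, and such that $X$ changes sign on $e$ whenever $\pi_e(X)$ is hyperbolic.

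For $p\in Z_0$ let $\pi_p(X)=-DX(p)$. This is also a homomorphism to $\mathfrak{sl}_2(\R)$. Its image contains a hyperbolic matrix because $p$ is not a trapping point. Let $\mathfrak k$ be the common kernel of these finitely many homomorphisms. It has finite codimension in $\g$.

Some element of $\g/\mathfrak k$ is hyperbolic under all of them. To see this, consider first the surjective ones. Two with the same kernel differ by an automorphism of $\mathfrak{sl}_2(\R)$, which preserves the determinant. Those with distinct kernels are jointly surjective, since $\mathfrak{sl}_2(\R)$ is simple. So the surjective homomorphisms impose a nonempty open condition. Each of the others has a triangularizable image and excludes only a hyperplane.

\emph{Step 2: the remaining edges.} If $\dim\g_e=\infty$, the evaluations at points of $e$ span an infinite-dimensional space of linear functionals on $\mathfrak k$. We can therefore choose two points on each such edge so that all the corresponding evaluations are linearly independent on $\mathfrak k$. Adding an element of $\mathfrak k$ to the field from Step 1, we give it opposite signs at the two points of each edge.

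Finally add $\sum a_ib_i$ with $a\in\R^N$ small. This preserves the saddles and the changes of sign. The $b_i$ have no common zero on an edge, so by Sard's theorem almost every $a$ makes all zeros on edges simple. Such a zero has a nonzero real eigenvalue and is therefore a saddle. Call the resulting field $X$.

\emph{Step 3: the circuits.} On the circle of directions at a saddle, the flow reverses at each of the four eigendirections. So if the flow of $X$ runs in only one direction on a circuit, all edges of that circuit are rigid and all its arcs of directions are single quadrants. Let $\T$ be its image in $\overline\Omega$. We show that $\T$ is a trapping loop, contrary to our assumption.

On each edge $e$ of $\T$ we have $b_i=c_i(e)X$. Let $e,e'$ be consecutive edges meeting at $p$. The traceless matrix $Db_i(p)-c_i(e)DX(p)$ annihilates the tangent to $e$ and preserves the transverse tangent to $e'$. So it vanishes, and $c_i(e')=c_i(e)$. Thus $b_i=c_iX$ on all of $\T$. Some $c_i$ is nonzero, and $b=b_i/c_i\in\B$ agrees with $X$ on $\T$ and has the same linearization at its vertices.

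Normalize the stream function $H$ of $b$ to vanish on $\T$. Since $b$ has no zeros on the edges, and consecutive edges bound a single quadrant, $H$ has one sign on a collar of the circuit in $U$. Replacing $b$ by $-b$, we may take it positive. The small levels of $H$ in this collar are closed streamlines converging to $\T$, as required.
\end{proof}

\subsection{Exponential escape}

\begin{lemma}\label{lem:escape}
Let $X$ be as in Lemma~\ref{lem:field}. There are $\varepsilon,c,C>0$ with the following property. If $g_1,g_2,\ldots\in G$ satisfy $\|g_k-e^X\|_{C^2}\le\varepsilon$, and $x_k=g_k(x_{k-1})$, then
\[
\big|\{x_0\in U:\ \hat d(x_k,\widehat Z)<\varepsilon\text{ for }0\le k\le n\}\big|\le Ce^{-cn}.
\]
\end{lemma}

\begin{proof}
The zeros of $X$ in $Z$ are saddles, so there are finitely many. Surround them by small disjoint open discs. We choose the discs so that every map $g$ close enough to $e^X$ has two properties. First, $g$ sends no point of one disc into another. Second, if $x,x'$ lie in one disc and $x-x'$ lies in a fixed cone about the unstable direction, then $g(x)-g(x')$ lies in that cone, and its unstable component is larger by a factor at least $\lambda>1$.

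Consider the points of a disc that remain in it for $l$ consecutive maps $g_k$. They meet each line parallel to the unstable direction in a set of diameter at most $C\lambda^{-l}$. By Fubini's theorem,
\begin{equation}\label{saddle}
\text{these points have area at most }C\lambda^{-l}.
\end{equation}

Next let $z\in\widehat Z$ be a point that the flow does not fix. We claim that there are no arbitrarily fine closed pseudo-orbits of $e^X$ in $\widehat Z$ through $z$. Choose a point $a'$ of the same circuit at which the flow runs in the opposite direction, and let $a=e^{X/2}z$. The flow enters one of the two closed arcs bounded by $a$ and $a'$ at both ends. That arc is mapped into its interior by $e^X$. Its interior contains $e^Xz$, and the arc does not contain $z$. A fine pseudo-orbit from $z$ enters the arc and cannot leave it, which proves the claim.

Consequently, if $\varepsilon$ is small, every trajectory as in the statement satisfies
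\[
\hat d(x_j,x_k)\ge\varepsilon\qquad\text{whenever $j<k\le n$ and $x_j$ lies outside the discs.}
\]
Otherwise we could let $\varepsilon\to0$ and assume that the offending points $x_j$ converge to some $z\in\widehat Z$. This point lies over the complement of the discs, so it is not fixed. Replacing $x_j,\dots,x_k$ by nearest points of $\widehat Z$ would give arbitrarily fine closed pseudo-orbits through $z$.

Fix such an $\varepsilon$. By compactness of $\widehat U$, at most $M$ of the points $x_0,\dots,x_n$ lie outside the discs, where $M$ does not depend on $n$ or on the maps. So at least $n/(M+1)-1$ consecutive points lie in one disc. We sum \eqref{saddle} over the discs and the $n+1$ possible starting times, using preservation of area.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Each of (b) and (c) implies (d); for (b) we use \eqref{length}. A trap is a compact set of measure zero, so some smooth admissible datum differs from its mean everywhere on it. Hence (d) implies (a), by Proposition~\ref{prop:trap} and Theorem~\ref{thm:feasible}(i).

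Assume (a). By Proposition~\ref{prop:lyap}, it suffices to verify \eqref{drift}. If $Z=\emptyset$, take $K=\Omega$ and $V=1$. Otherwise take $X$ and $\varepsilon$ from Lemma~\ref{lem:escape}, and let
\[
K=\{x\in U:\hat d(x,\widehat Z)\ge\varepsilon\}.
\]
This is a compact subset of $U$. By \eqref{closure}, choose $f\in G$ with $\|f-e^X\|_{C^2}\le\varepsilon/2$. Choose the fields $Y_j$ in \eqref{step} to span $\R^2$ at every point of $K$. For small $\delta$ we have $\|\phi_s-e^X\|_{C^2}\le\varepsilon$ for all $s$ in the cube. Moreover, the law of $\phi_s(x)$ has a density bounded uniformly in $x\in K$, by the inverse function theorem in two of the variables $s_j$.

Let $\tau(x)\ge0$ be the number of independent random steps after which a particle starting at $x$ first lies in $K$. Lemma~\ref{lem:escape} gives
\[
\int_U\mathbb P(\tau(x)>n)\,dx\le Ce^{-cn}.
\]
So $V(x)=\E\,e^{\sigma\tau(x)}$ is integrable for small $\sigma>0$. For $x\in U\setminus K$, the Markov property gives $\E V(\phi_s(x))=e^{-\sigma}V(x)$. For $x\in K$, the density bound gives $\E V(\phi_s(x))\le C\|V\|_{L^1}$. This is \eqref{drift}.
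\end{proof}

\section{Smooth domains in higher dimensions}\label{sec:higher}

If the interior dynamics is nondegenerate, the slip velocities on the wall decide the cost in every dimension.

\begin{theorem}\label{thm:higher}
Let $\Omega\subset\R^d$, $d\ge2$, be bounded, connected and smooth, and let $b_1,\dots,b_N\in C^\infty(\overline\Omega)$ be linearly independent, divergence-free and tangent to $\Gamma$. Assume that $G$ acts transitively on the nonzero covectors $T^*\Omega\setminus0$ and on each component of $\Gamma$.
\begin{enumerate}
\item[(i)] If no component of $\Gamma$ carries a smooth positive density invariant under all the flows, then statements {\rm(b)} and {\rm(c)} of Theorem~\ref{thm:main} hold.
\item[(ii)] If a component $\Gamma_0$ carries such a density, and $\theta_0\in C(\overline\Omega)$ differs from $\bar\theta_0$ at every point of $\Gamma_0$, then every control of length $L$ gives $\|\theta(t)-\bar\theta_0\|_\X\ge c(1+L)^{-1-d/2}$.
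\end{enumerate}
\end{theorem}

By the Chow--Rashevskii theorem, the transitivity assumptions hold if the cotangent lifts of the $b_i$ are bracket generating on $T^*\Omega\setminus0$ and their restrictions are bracket generating on $\Gamma$.

\begin{proof}
Condition (O) holds with $U=\Omega$. Let $\mu$ be a finite invariant measure on $S^*\Omega$. Then $\mu\otimes d|\xi|/|\xi|$ is a $G$-invariant Radon measure on $T^*\Omega\setminus0$. The lifted conjugate fields span every tangent space and preserve $dx\,d\xi$, so this measure is a constant multiple of $dx\,d\xi$. It is also invariant under dilation of $\xi$, so it vanishes. This proves (M).

Let $\rho$ be a smooth defining function of $\Gamma$ with $0<\rho\le1$ in $\Omega$. Let $\sigma=|\nabla\rho|^{-1}dS$, and let $j_g$ be the Jacobian of $g|_\Gamma$ with respect to $\sigma$. Preservation of volume gives
\begin{equation}\label{normal}
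\rho(gx)/\rho(x)\longrightarrow j_g(z)^{-1}\qquad\text{as }x\to z\in\Gamma .
\end{equation}
In case (ii), choose $\rho$ so that $\sigma$ is invariant on $\Gamma_0$. Then $|b_i\cdot\nabla\rho|\le C\rho^2$ near $\Gamma_0$. As in Proposition~\ref{prop:trap}, a ball of radius $c/(1+L)$ stays near $\Gamma_0$, and a bump function on it gives the bound.

In case (i), take a random step with $f=\mathrm{id}$, with the $Y_j$ spanning $T\Gamma$, and with $\delta$ small. The operators $R_g\psi=j_g^{1/2}\psi\circ g$ are unitary on $L^2(\Gamma,\sigma)$. Their average $R=\E R_{\phi_s}$ has a bounded kernel, so it is compact and maps $L^2$ to $L^\infty$.

If $\|R\|=1$, the norm is attained at some real $\psi\neq0$. By strict convexity, $R_{\phi_s}\psi$ does not depend on $s$. Hence $R_g\psi=\psi$ for all $g\in G$. As in Lemma~\ref{lem:finite}, $\psi$ is smooth. By transitivity it has no zero on some component, where $\psi^2\sigma$ is an invariant density. This is excluded, so we can fix $\gamma$ with $\|R\|<\gamma<1$.

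The series $\psi=\sum_{n\ge0}\gamma^{-n}R^n1$ converges uniformly to a continuous function with $\psi\ge1$ and $R\psi\le\gamma\psi$. Extend $\psi$ to a continuous function $\psi\ge1$ on $\overline\Omega$, and let $V=\psi\rho^{-1/2}\in L^1(\Omega)$. By \eqref{normal}, $\E V(\phi_s(x))/V(x)$ tends uniformly to $R\psi/\psi\le\gamma$ as $x$ approaches $\Gamma$. So \eqref{drift} holds with $(1+\gamma)/2$ in place of $\gamma$, and Proposition~\ref{prop:lyap} applies.
\end{proof}

\section{Examples}\label{sec:examples}

In each example we check (CK), where needed, by exhibiting an open orbit of full measure. Any trap lies in its complement.

\paragraph{Cellular flows.} On $(0,1)^2$ let $H_k=(k\pi)^{-1}\sin(k\pi x_1)\sin(k\pi x_2)$, as in \cite{HLW}. Consider a finite family containing $b_1$ and at least one $b_k$ with $k\ge2$. Write $\sin^2k\vartheta=p(\sin^2\vartheta)$, where $p$ has degree $k$ and a simple zero at $0$. On a closed streamline of $b_1$, $H_k^2$ is a constant times $p(s)p(a/s)$, where $s=\sin^2\pi x_1$ and $0<a<1$ is fixed. This rational function grows like $s^{k-1}$ at infinity, so it is not constant. Thus $b_k$ crosses every closed streamline of $b_1$, and the open square minus its center is one orbit.

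The fields $b_1$ and $b_k$ are not constant multiples of one field on any arc of $\Gamma$, so there is no trapping loop. The corners are saddles of $b_1$. At the center, $b_k$ has a saddle for even $k$, and its linearization is a multiple of the rigid rotation for odd $k$. The cost is therefore logarithmic for all admissible data exactly when the family contains an even index. This includes $\{b_1,\dots,b_N\}$ for every $N\ge2$, the control space of \cite{HLW}.

\paragraph{A rotating disc.} In the unit disc take $H_1=|x|^2/2$ and $H_2=x_1(1-|x|^2)^k$ with $k\in\{1,2\}$. The open disc is one orbit and there is no common zero. For $k=1$ we have $b_2=-2x_1b_1$ on $\Gamma$, so there is no trap and the pair generates a universal exponential mixer. Here the rigid rotation $b_1$ does not satisfy the relaxation hypothesis of \cite{Hu}. For $k=2$ the wall is a trapping loop.

\paragraph{No-slip walls.} If all the fields vanish on an arc of $\Gamma$, every point of that arc is a trapping point, since saddles are isolated zeros. No such smooth family generates a universal exponential mixer.

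\paragraph{Two shears.} On $\mathbb T^2$ let $b_1=(f_1(x_2),0)$ and $b_2=(0,f_2(x_1))$, with $f_1,f_2$ smooth, nonzero and of mean zero. If all zeros of $f_1$ and $f_2$ are simple, there are finitely many common zeros. Each is a saddle of $b_1+b_2$ or of $b_1-b_2$, and their complement is one orbit. A multiple zero of either profile, paired with any zero of the other, is a trapping point. So the pair generates a universal exponential mixer if and only if all zeros are simple. For a specific random protocol, exponential mixing was proved for sine profiles in \cite{Coop}, and for analytic profiles with simple zeros under two bracket conditions in \cite{Zhang}.

\section{Conclusion}\label{sec:conclusion}

For finitely many smooth planar Hamiltonian flows there are exactly three obstructions to exponential mixing: a common first integral, a trapping point, and a trapping loop. In their absence the least action is of order $\log^2(1/r)/t_f$. For analytic families the hardest admissible data therefore have logarithmic cost, or cost between two powers of $1/r$, or cannot be mixed at all.

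We have not determined the exact exponent in the presence of a trap, and we do not claim that $1/3$ is optimal. The constants in the local spectral gap come from a compactness argument and are not explicit. The mixer is a typical realization of a random protocol, and we do not know whether a periodic one always exists.

\section{Appendix}

\subsection{Consequences of the common kernel condition}

\begin{lemma}\label{lem:twist}
For fields satisfying \eqref{fields}, condition {\rm(CK)} implies {\rm(O)} and {\rm(M)}.
\end{lemma}

\begin{proof}
Since $H_1$ is not a common first integral, some $b_j$ is transverse to $b_1$ somewhere in $\Omega$. So $N\ge2$ and there is an open orbit $U$. Its indicator function is invariant, which gives (O).

A closed streamline of $b=\nabla^\perp H$ in $\Omega$ belongs to a ring of closed streamlines, with a smooth period $T(h)$ depending on the level $h$ of $H$. Call it \emph{twisting} if $T'(h)\ne0$.

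\emph{Step 1: some field in $\B$ has a twisting streamline.} Suppose not, and let $0\ne b\in\B$. By Sard's theorem, $b$ has a closed streamline in $\Omega$, say of period $T$. The period is locally constant, so
\[
A=\{x\in\Omega:\ b(x)\ne0,\ e^{Tb}x=x\}
\]
is open and closed in $\Omega\cap\{b\ne0\}$. Let $z\in\overline A$ be a zero of $b$. For $x\in A$ near $z$,
\[
0=e^{Tb}x-x=\Big(\int_0^TDe^{tb}(x)\,dt\Big)b(x).
\]
So the matrix $\int_0^Te^{tDb(z)}dt$ is singular. This is impossible if $Db(z)$ has real eigenvalues, and hence $z$ is a center.

A center cannot lie on $\Gamma$, for the invariant curve $\Gamma$ would then contain all small streamlines around it. Also, a small punctured disc around $z$ is connected and meets $A$, so it lies in $A$. Thus $\overline A\cap\Omega$ is open, and $\overline A=\overline\Omega$.

We have shown that all zeros of all nonzero fields in $\B$ are centers lying in $\Omega$. On the torus this contradicts the Poincar\'e--Hopf theorem, because every stream function has a critical point. In a bounded domain, take $z\in\Gamma$. Its orbit lies in $\Gamma$, so $b_1(z)$ and $b_2(z)$ are linearly dependent. Then a nonzero field in $\B$ vanishes at $z$, again a contradiction.

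\emph{Step 2: proof of {\rm(M)}.} Let $\mu$ be a finite $G$-invariant measure on $S^*U$. By \eqref{closure}, it is invariant under the flow of every $b\in\B$. Near a twisting streamline of $b$ the flow has the form $(h,\vartheta)\mapsto(h,\vartheta+t/T(h))$. It keeps the component $\xi_\vartheta$ of a covector fixed and adds $t\,\xi_\vartheta T'/T^2$ to $\xi_h$. A direction with $\xi_\vartheta\ne0$ is therefore not recurrent. By the Poincar\'e recurrence theorem, $\xi\cdot b=0$ for $\mu$-almost every covector over the twisting streamlines of $b$.

Take $b$ from Step 1. Its twisting streamlines fill an open set, so one of them lies in $U$. This streamline is not an orbit of $G$, so some $b_j$ is transverse to it at a point $x$. For small $\epsilon\neq0$, all points near $x$ lie on twisting streamlines of both $b$ and $b+\epsilon b_j$. No nonzero covector near $x$ annihilates both fields. So $\mu$ vanishes over a neighborhood of $x$, and by transitivity over all of $U$.
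\end{proof}

\subsection{Feasibility and polynomial cost}

We work in the setting \eqref{fields}, assume (CK), and fix any random step. Let $F\in\mathcal F$ with $\|F\|_{L^\infty}\le1$. The numbers $\D(P^kF)$ sum to at most $|\Omega|^2$, so
\begin{equation}\label{pigeon}
\text{for each $n\ge1$ there is $k<n$ with}\quad\D(P^kF)\le|\Omega|^2/n,\qquad\|P^nF\|\le\|P^kF\|.
\end{equation}

\begin{lemma}\label{lem:analytic}
If the $H_i$ are analytic near $\overline\Omega$, then $\beta_n\le Cn^{-c}$.
\end{lemma}

\begin{proof}
For analytic fields, the tangent space to an orbit is spanned by $\g$ \cite[Chapter 5]{AS}. Iterated brackets are derivatives of conjugate fields $g_*b_i$ in which $g$ is a product of flows of small total duration. Such conjugate fields are analytic on a fixed neighborhood of $\overline\Omega$. Within $\overline\Omega$, they span $\R^2$ exactly at the points of $U$.

On a compact set, the common zeros of a family of analytic functions are those of a finite subfamily \cite{Frisch}. So there are conjugate fields $W_1,\dots,W_l$ with
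\[
U=\{x\in\overline\Omega:\Delta(x)>0\},\qquad\Delta=\sum_{j,k}\det(W_j,W_k)^2 .
\]
Let $U_\epsilon=\{x\in U:\Delta(x)\ge\epsilon\}$. By the \L ojasiewicz inequalities \cite{BM}, $|\Omega\setminus U_\epsilon|\le C\epsilon^a$ for some $a>0$, and $\Delta$ has no small positive critical values in $\overline\Omega$. For small $\epsilon$ the gradient flow of $\Delta$ retracts $U$ onto $U_\epsilon$. Thus $U_\epsilon$ is connected.

Let $F\in\mathcal F$ with $\|F\|_{L^\infty}\le1$, and put $w(x)=\|F(x,\cdot)\|_{L^2(\Omega)}$. Then $w$ is bounded, $\|w\|_{L^2}=\|F\|$, and
\[
\|w\circ g-w\|_{L^2}\le\|F\circ g-F\|,\qquad g\in G .
\]
At $x\in U_{\epsilon/2}$, some pair satisfies $|\det(W_j,W_k)(x)|\ge c\sqrt\epsilon$. By the quantitative inverse function theorem, the image of $[-1,1]^2$ under $(s_1,s_2)\mapsto e^{s_1W_j}e^{s_2W_k}x$ contains $B(x,c\epsilon)$. This map has bounded Jacobian, and the elements $g=e^{s_1W_j}\circ e^{s_2W_k}$ have bounded $|g|$. The area formula and Lemma~\ref{lem:dirichlet} give
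\begin{equation}\label{near}
\int_{U_{\epsilon/2}}\int_{B(x,c\epsilon)}|w(x)-w(x')|^2\,dx'\,dx\le C\D(F).
\end{equation}

Cover $U_\epsilon$ by the closed grid squares of side $c'\epsilon$ that meet it, with $c'$ small. They lie in $U_{\epsilon/2}$, and any two are joined by a chain of at most $C\epsilon^{-2}$ touching squares. For equal or touching squares $Q,Q'$, \eqref{near} bounds the root mean square of $w(x)-w(x')$ over $Q\times Q'$ by $C\epsilon^{-2}\D(F)^{1/2}$. The triangle inequality along chains, and the bound on $|\Omega\setminus U_\epsilon|$, yield
\[
\int_\Omega\int_\Omega|w(x)-w(x')|^2\,dx\,dx'\le C\epsilon^{-8}\D(F)+C\epsilon^a .
\]
For a fixed closed disc $K\subset U$,
\[
|K|\,\|F\|^2\le2\int_\Omega\int_K|w(x)-w(x')|^2\,dx'\,dx+2|\Omega|\int_{K\times\Omega}F^2 .
\]
Using \eqref{gap} with $\eta=|K|/(4|\Omega|)$, we obtain $\|F\|^2\le C\epsilon^{-8}\D(F)+C\epsilon^a$. By \eqref{pigeon}, $\beta_n^2\le C\epsilon^{-8}/n+C\epsilon^a$. For large $n$ we take $\epsilon=n^{-1/(8+a)}$.
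\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:feasible}]
(i) Let $w\ne0$ be a common first integral of mean zero, and choose a smooth admissible datum with $(\theta_0,w)\ne0$. Both $(\theta(t)-\bar\theta_0,w)$ and $\|\theta(t)-\bar\theta_0\|_{L^2}$ are conserved under every control. Testing against a fixed $\psi\in H^1(\Omega)$ close to $w$ in $L^2$ bounds the mix-norm from below.

(ii) By Lemma~\ref{lem:twist}, the results of Section~\ref{sec:gap} apply. For compact $K\subset U$, \eqref{pigeon} and \eqref{gap} with $\eta=1/2$ give
\[
\beta_n^2\le2|\Omega|\,|\Omega\setminus K|+C_K/n .
\]
Hence $\beta_n\to0$. By Lemma~\ref{lem:convert}, some finite sequence of steps meets the terminal constraint. So $J_*<\infty$ by \eqref{length}.

(iii) By Lemmas~\ref{lem:convert} and~\ref{lem:analytic}, some sequence of $n$ steps achieves $\|\theta_n-\bar\theta_0\|_\X\le Cn^{-c}\|\theta_0\|_{L^\infty}$, with $c$ independent of the datum. Thus $L_*\le Cr^{-1/c}$, and \eqref{length} completes the proof.
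\end{proof}

\end{document}
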